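# SHARP TRUNCATION EXPONENTS FOR DISTRIBUTIONALLY ROBUST REJECT INFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust policies for reject inference are computed by cutting off a Bellman recursion at a belief count $N$. The known error bound is of order $\beta^N/(1-\beta)$, where $\beta$ is the discount factor. We determine how far it can be improved. Fix a positive Kullback–Leibler radius, an acceptance cost, and a Beta prior at which acceptance has positive value for some discount $\beta_0$. The best policy that ignores labels beyond count $N$ loses $\beta^N\exp\{-(\kappa+o(1))N/\log N\}$, uniformly in $\beta\in[\beta_0,1)$, for an explicit $\kappa>0$. For fixed $\beta$, the existing backward approximation has an error of the same form. Thus the base $\beta$ is optimal, yet $(\kappa^{-1}+o(1))\log(1/\epsilon)\log\log(1/\epsilon)$ labels are necessary and sufficient for loss $\epsilon$ in the worst case over discounts. The policy result extends, with an explicit exponent, to every finite superlinear $\varphi$-divergence. It rests on a large deviation law for urns near a non-Lipschitz boundary equilibrium.

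## 1 INTRODUCTION

A lender learns whether an applicant repays only by granting the loan. Each acceptance therefore buys information, and the optimal policy solves a dynamic program over posterior beliefs (Wei, 2021). To guard against distribution shift, Anonymous (2026) lets an adversary choose each success probability from a Kullback–Leibler (KL) ball around the current posterior mean. The resulting method, Distributionally Robust Reject Inference (DRRI), imposes a terminal value at a belief count $N$ and solves backward.

The guarantees for DRRI come from contraction. With effective discount $\beta$ and initial count $\nu_0$, Proposition 2 of that paper bounds the truncation error by $\beta^{N-\nu_0}/(1-\beta)$, up to a constant. The depth it prescribes diverges as $\beta\uparrow1$. It comes with no lower bound, so it leaves open whether the rate is sharp and whether another method could use fewer labels.

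Two lines of work bear on these questions. The first bounds the error of truncated Gittins indices (Wang, 1997; Baas et al., 2023), again through discounting. The second studies large deviations of nonlinear urns (Franchini, 2017), which is relevant because the worst-case belief process is such an urn. However, the event that controls truncation has rate zero at the usual speed $N$, so a finer estimate is needed.

In this paper, we prove that estimate and derive matching bounds at any fixed prior where acceptance has positive value. For KL ambiguity, the correct replacement for the factor $1/(1-\beta)$ is $\exp\{-(\kappa+o(1))N/\log N\}$. The lower bound applies to every policy that stops reading labels at count $N$, however it is computed. The zero terminal condition attains it uniformly as $\beta\uparrow1$. For fixed $\beta$, all four terminal conditions considered for DRRI have this error exponent, and the three nonzero ones eventually overestimate the robust value.

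## 2 ROBUST REJECT INFERENCE AS AN URN PROBLEM

### 2.1 Beliefs and Ambiguity

DRRI solves a separate problem for each covariate value. We fix one value and write $\beta\in(0,1)$ for its effective discount. Acceptance earns $Y-c$ and reveals the label $Y\in\{0,1\}$, where $c\in(0,1)$. Rejection earns and reveals nothing.

A belief state $(f,t)$ records $f$ pseudo-failures among $t$ pseudo-observations. We call $t$ the *count* and write $x=f/t$, so the posterior mean is $1-x$. The prior is $(b,\nu_0)$, with $\nu_0$ an integer and $0<b<\nu_0$. At each step the adversary chooses a failure probability from a set determined by $x$. Let $r(x)$ be its largest element.

**Assumption 1.** The function $r:[0,1]\to[0,1]$ is continuous, concave and nondecreasing, with $r(0)=0$, $r(1)=1$, and $r(x)/x\to\infty$ as $x\downarrow0$.

This holds for a $\varphi$-divergence ball
$$\Big\{p:\ x\varphi\Big(\frac px\Big)+(1-x)\varphi\Big(\frac{1-p}{1-x}\Big)\le\eta\Big\},\qquad\eta>0,$$
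whenever $\varphi$ is finite, continuous and convex on $[0,\infty)$, $\varphi(1)=0$, and $\varphi(s)/s\to\infty$. Indeed, the feasible pairs $(p,x)$ form a closed convex set containing the diagonal. Superlinearity gives $r(0)=0$, and for each fixed $K$ the divergence at $p=Kx$ vanishes as $x\downarrow0$. The KL ball of DRRI is the case $\varphi(s)=s\log s$.

Define the worst-case reward $g$, the drift $h$, and the break-even point $y\in(0,1)$ by
$$g(x)=1-c-r(x),\qquad h(x)=r(x)-x,\qquad g(y)=0.$$
Concavity makes $y$ unique and $h$ positive on $(0,1)$.

### 2.2 Values and Truncation

The adversary's optimal choice is always $r(x)$ (Lemma 5). Hence the optimal robust value satisfies $V_\beta=\max\{Q_\beta,0\}$, where
$$Q_\beta(f,t)=g(x)+\beta\big[r(x)V_\beta(f+1,t+1)+(1-r(x))V_\beta(f,t+1)\big].\tag{1}$$
This is an optimal stopping problem for the urn of Hill et al. (1980):
$$F_{\nu_0}=b,\qquad X_t=F_t/t,\qquad F_{t+1}=F_t+\mathbf 1\{\xi_t\le r(X_t)\},\tag{2}$$
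with independent uniform variables $\xi_t$. Values written without arguments are taken at the prior.

**Assumption 2.** $V_{\beta_0}>0$ for some $\beta_0\in(0,1)$, which is fixed from now on.

This only excludes priors at which immediate rejection is optimal for every discount. It implies $r(b/\nu_0)<1$, since otherwise every label in (2) is a failure.

A *terminal condition* is a bounded nonincreasing function $\phi:[0,1]\to[0,\infty)$. Let $V_\beta^{N,\phi}$ solve the same recursion backward from the value $\phi(f/N)$ at count $N$. Our $N$ is the $N+1$ of Anonymous (2026), whose default terminal condition is
$$\widetilde V(x)=g(x)_+/(1-\beta).$$

A policy has *depth $N$* if its decisions use no labels other than the first $N-\nu_0$. It may randomize, pause, depend on $\beta$, and keep accepting after count $N$. Its robust value $V^\Pi_\beta$ is evaluated in the original model, where the ambiguity set follows the full posterior. The least achievable loss is
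$$\mathcal L_N(\beta)=V_\beta-\sup_{\Pi\text{ of depth }N}V_\beta^\Pi .$$

## 3 SHARP TRUNCATION GUARANTEES

### 3.1 The Exponent

Extend $r$ by $r(x)=1$ for $x>1$, and set
$$G(x)=\int_x^y\frac{dv}{h(v)},\qquad \Lambda(n)=\int_0^n r(b/t)\,dt .$$
The function $G$ decreases on $(0,1)$ and tends to $-\infty$ at $1$. For real $N>0$, define $n(N)>b$ and $I(N)$ by
$$n(N)\,e^{G(b/n(N))}=N,\qquad I(N)=\Lambda(n(N)).\tag{3}$$

The mean flow $t\,dx/dt=h(x)$ conserves $te^{G(x)}$. A belief that sees no failure until count $n(N)$, and then follows this flow, reaches break-even at count $N$. To first order, $I(N)$ is the negative log-probability of that initial run of successes.

For the KL ball, Appendix B.6 gives
$$I(N)\sim\frac{\kappa N}{\log N},\qquad \kappa=\eta\exp\Big\{-\int_0^y\frac{dx}{r(x)-x}\Big\}>0.\tag{4}$$

### 3.2 Matching Lower and Upper Bounds

**Theorem 1 (Optimal loss at depth $N$).** *Under Assumptions 1 and 2, as $N\to\infty$,*
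$$\beta^Ne^{-(1+o(1))I(N)}\ \le\ \mathcal L_N(\beta)\ \le\ V_\beta-V_\beta^{N,0}\ \le\ \beta^Ne^{-(1-o(1))I(N)},$$
*uniformly in $\beta\in[\beta_0,1)$.*

Since $I(N)=o(N)$, no depth-$N$ policy improves the base $\beta$. Since $I(N)/\log N\to\infty$, the loss still decays faster than every power of $N$ when discounting disappears.

The default terminal condition of DRRI needs a separate argument. It ignores both the adverse drift of the belief and the value of further information. These errors have opposite signs and could cancel. The next theorem rules this out.

**Theorem 2 (Error of the backward approximation).** *Consider the KL ball with $\eta>0$ under Assumption 2. Fix $\beta\in[\beta_0,1)$ and a terminal condition $\phi$. Then*
$$|V^{N,\phi}_\beta-V_\beta|\le\beta^N\exp\{-(\kappa-o(1))N/\log N\}.$$
*If $\phi\ge\widetilde V$, then the error is positive for all large $N$, and*
$$V^{N,\phi}_\beta-V_\beta=\beta^N\exp\{-(\kappa+o(1))N/\log N\}.$$

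The condition $\phi\ge\widetilde V$ covers the robust, nominal and optimistic choices in Appendix C.6 of Anonymous (2026). Theorem 1 covers the remaining choice, $\phi=0$. Both theorems rely on the following law.

**Proposition 3 (Lower tail of the urn).** *Under Assumption 1, if $r(b/\nu_0)<1$, then for every fixed $z\in(0,1)$,*
$$-\log\mathbb P(X_N\le z)\sim I\big(Ne^{G(z)}\big).$$

### 3.3 Consequences for Depth and Estimation

**Corollary 4 (Discount-free guarantees).** *Consider the KL ball with $\eta>0$ under Assumption 2.*

*(i) As $\epsilon\downarrow0$, uniformly in $\beta\in[\beta_0,1)$, the least $N$ with $\mathcal L_N(\beta)\le\epsilon$ is*
$$(1+o(1))\,\frac{\log(1/\epsilon)}{\log(1/\beta)+\kappa/\log\log(1/\epsilon)}.$$

*(ii) There is a constant $C$, depending only on $\eta$, $c$ and the prior, such that $V_\beta\le C$ and $|V_\beta-V_{\beta'}|\le C|\beta-\beta'|$ for all $\beta,\beta'\in(0,1)$.*

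**Comparison with DRRI.** At a fixed prior, part (ii) replaces the squared horizon in Proposition 3 of Anonymous (2026) by a constant. It also shows that the default terminal condition cannot be accurate uniformly in the discount. For fixed large $N$, accepting until count $N$ gives
$$V_\beta^{N,\widetilde V}\ge\frac{\beta^N\,\mathbb P(F_N=b)\,g(b/N)}{1-\beta}-N,$$
which diverges as $\beta\uparrow1$ while $V_\beta$ stays bounded.

**Other ambiguity sets.** For the $\chi^2$ ball, $r(x)=\min\{1,x+\sqrt{\eta x(1-x)}\}$, and (3) gives
$$I(N)\sim2\sqrt{\eta bN}\,\exp\{-\arcsin(\sqrt y)/\sqrt\eta\}.$$
The discount-free depth is then of order $\log^2(1/\epsilon)$. For a Wasserstein ball on $\{0,1\}$ of radius $0<\eta<1-c$, which falls outside Assumption 1, depth $O(\log(1/\epsilon))$ suffices (Appendix B.6).

## 4 LIMITATIONS AND CONCLUSION

We have identified the leading exponent of the truncation loss in robust reject inference. The geometric factor in the contraction bound is unavoidable. At a fixed prior, the remaining dependence on the discount can be removed, and the gain is determined by the probability of one long run of successes.

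The results are asymptotic on a logarithmic scale, with the radius, cost and prior fixed. Unlike the contraction bounds, our upper bounds are not uniform over priors. The gain can also be small: Pinsker's inequality gives $h\le\sqrt{\eta/2}$, hence $\kappa\le\eta e^{-y\sqrt{2/\eta}}$. For nonzero terminal conditions that do not dominate $\widetilde V$, we prove only an upper bound on the value error. Finally, all losses refer to the robust objective. They do not rank terminal conditions by reward in a fixed deployment environment.

## REFERENCES

Anonymous. Distributionally robust decision-making under reject inference context. Under review at ICLR 2027, 2026.

Stef Baas, Richard J. Boucherie, and Aleida Braaksma. A sampling-based Gittins index approximation. arXiv:2307.11713, 2023.

Paola Bermolen, Valeria Goicoechea, and José R. León. Large deviations and the Peano phenomenon in stochastic differential equations with homogeneous drift. arXiv:2505.04377, 2025.

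Samuel N. Cohen and Tanut Treetanthiploet. Gittins' theorem under uncertainty. arXiv:1907.05689, 2019.

Simone Franchini. Large deviations for generalized Polya urns with arbitrary urn function. *Stochastic Processes and their Applications*, 127(10):3372–3411, 2017.

David A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1):100–118, 1975.

Mihai Gradinaru, Samuel Herrmann, and Bernard Roynette. A singular large deviations phenomenon. *Annales de l'Institut Henri Poincaré (B)*, 37(5):555–580, 2001.

Bruce M. Hill, David Lane, and William Sudderth. A strong law for some generalized urn processes. *Annals of Probability*, 8(2):214–226, 1980.

Garud N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30(2):257–280, 2005.

Michael Jong Kim and Andrew E. B. Lim. Robust multiarmed bandit problems. *Management Science*, 62(1):264–285, 2016.

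You-Gan Wang. Error bounds for calculation of the Gittins indices. *Australian Journal of Statistics*, 39(2):225–233, 1997.

Dennis Wei. Optimal policies for the homogeneous selective labels problem. arXiv:2011.01381, 2020.

Dennis Wei. Decision-making under selective labels: Optimal finite-domain policies and beyond. In *Proceedings of the 38th International Conference on Machine Learning*, pp. 11035–11046, 2021.

## A RELATED WORK

### A.1 Truncated and Robust Dynamic Programs

Wei (2020; 2021) formulates selective labeling as optimal stopping and approximates it by a backward recursion. Anonymous (2026) adds rectangular ambiguity in the sense of Iyengar (2005). We take the model and its Bellman equation from that paper. Robust bandit indices are studied by Kim & Lim (2016) and Cohen & Treetanthiploet (2019). For nominal bandits, Wang (1997) bounds the error from truncating at a fixed time, and Baas et al. (2023, Theorem 3) allow a stopping time. Those results are upper bounds for particular approximations, whereas Theorem 1 also bounds all depth-$N$ policies from below.

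### A.2 Urns and Singular Large Deviations

Franchini (2017) proves a large deviation principle at speed $N$ for nonlinear urns and shows that the rate vanishes between fixed points. The integral $G$ and the zero-cost paths that wait at an equilibrium before following the flow appear in his Corollary 6. His Section 2.2.2 asks for the finer asymptotics. Proposition 3 answers this for the boundary equilibria in Assumption 1.

A similar waiting mechanism governs second-order large deviations of diffusions with homogeneous non-Lipschitz drift (Gradinaru et al., 2001; Bermolen et al., 2025). Our proof does not use homogeneity or a Hölder condition, both of which fail for the KL ball.

## B TECHNICAL RESULTS

### B.1 Preliminaries

The constants $a,C>0$ may change between lines. They may depend on the model, $\beta_0$, and parameters fixed in the statement at hand. They do not depend on counts or, except in B.5, on $\beta$. We write $\mathbb P_{f,m}$ for the urn started at $(f,m)$, and $D_t=yt-F_t$ for its margin. A success raises $D_t$ by $y$, and a failure lowers it by $1-y$.

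Two urns driven by the same uniforms preserve their initial order, because $r$ is nondecreasing. We call this *comparison*.

Concavity makes $r(x)/x$ nonincreasing. Thus, for fixed $z<1$,
$$|r(x')-r(x)|\le r(x)\frac{|x'-x|}{x}\quad(x>0),\qquad h(x)\ge a\,r(x)\ge ax\quad(0<x\le z).\tag{5}$$
Every chord of $r$ on $[0,1]$ with an endpoint at $y$ has slope at least $c/(1-y)$. Together with (5), this gives
$$|g(x)|\ge c|x-y|,\qquad g(x)_+\le(y-x)_+/y.\tag{6}$$

Both $\Lambda(n)/n$ and $n(N)/N$ are nonincreasing, and $\Lambda(n)=o(n)$. The condition $r(x)/x\to\infty$ gives $\Lambda(n)/\log n\to\infty$. It also gives $G(x)=o(\log(1/x))$, hence $\log n(N)\sim\log N$. Therefore
$$I\text{ is increasing},\qquad I(N)/N\downarrow0,\qquad I(N)/\log N\to\infty.\tag{7}$$
Finally, since $r(b/\nu_0)<1$ and $r(b/t)\to0$,
$$\mathbb P(F_m=b)=\prod_{t=\nu_0}^{m-1}(1-r(b/t))=e^{-(1+o(1))\Lambda(m)}.\tag{8}$$

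**Lemma 5.** *The choice $p=r(x)$ is worst-case in the recursions for $V_\beta$ and $V_\beta^{N,\phi}$. Moreover, $V_\beta(f,t)$ is nonincreasing in $f$ and nondecreasing in $t$ and $\beta$.*

*Proof.* Let $W\ge0$ be nonincreasing in $f$. The adversary minimizes
$$1-c-p+\beta\big[pW(f+1,t+1)+(1-p)W(f,t+1)\big],$$
which decreases in $p$. The minimizer is therefore $r(f/t)$. As $r(f/t)$ is nondecreasing in $f$ and nonincreasing in $t$, the Bellman operator preserves the stated monotonicities. Backward induction handles $V_\beta^{N,\phi}$. Value iteration from zero, which converges by contraction, handles $V_\beta$. ∎

**Lemma 6 (Following the flow).** *Fix $z\in(0,1)$ and $\varepsilon>0$. Let $0<f\le zm$, $t\ge m$, and $u=me^{G(f/m)}$. Assume $|\log(u/t)-G(z)|\ge\varepsilon$, and put*
$$\mathcal B=\begin{cases}\{X_t\le z\},&\log(u/t)\le G(z)-\varepsilon,\\ \{X_t\ge z\},&\log(u/t)\ge G(z)+\varepsilon.\end{cases}$$

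*(i) $\mathbb P_{f,m}(\mathcal B)\le Ce^{-af}$. This part does not require $r(0)=0$.*

*(ii) For every $A>0$ there is $x_0>0$ such that $\mathbb P_{f,m}(\mathcal B)\le e^{-Af}$ whenever $b\le f\le x_0m$.*

*Proof.* (i) Take a small $\delta>0$, chosen below. By enlarging $C$ we may assume $f\ge\delta^{-2}$. Put
$$B_s=f+\sum_{j=m}^{s-1}r(X_j),\qquad w_s=B_s/s,\qquad\delta_s=\delta(f/B_s)^{1/4}.$$
Then $1/s\le1/B_s\le\delta_s\le\delta$. The martingale $F_s-B_s$ has increments bounded by one and predictable variation at most $B_s$. The inequality of Freedman (1975) therefore gives
$$\mathbb P_{f,m}\big(\exists s:\ |F_s-B_s|\ge d,\ B_s\le v\big)\le2e^{-d^2/(2(d+v))}.$$
Apply it with $d=\delta f2^{3j/4}$ and $v=2^{j+1}f$ for $j\ge0$. Outside an event of probability $2\sum_je^{-\delta^2f2^{j/2}/6}\le Ce^{-\delta^2f/6}$, we obtain
$$|X_s-w_s|\le\delta_sw_s\quad\text{for all }s\ge m.$$
We show that $\mathcal B$ cannot occur when these inequalities hold.

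Let $\bar z=(1+z)/2$. The implied constants below depend only on $r$ and $z$. Whenever $w_s\le\bar z$, (5) gives
$$w_{s+1}-w_s=\frac{r(X_s)-w_s}{s+1}=\frac{h(w_s)(1+O(\delta_s))}{s+1}>0.$$
This step is at most $1/s\le\delta_sw_s$. By (5), $h=h(w_s)(1+O(\delta_s))$ on $[w_s,w_{s+1}]$, and hence
$$G(w_s)-G(w_{s+1})=\log(1+1/s)+O(\delta_s/s).$$

Let $\sigma$ be the first count with $w_\sigma>\bar z$. Until then $w$ increases, so $\delta_s\le\delta(m/s)^{1/4}$ and the errors sum to $O(\delta)$. Since $|G'(x)|=O(1/x)$ away from $1$, we have for $s\le\sigma$
$$G(X_s)=G(w_s)+O(\delta)=\log(u/s)+O(\delta).$$
For small $\delta$, this excludes $\mathcal B$ if $t\le\sigma$.

After $\sigma$, the sequence $w$ stays above $\bar z-1/m$, because it increases whenever it is at most $\bar z$. So if $t>\sigma$ and $\delta$ is small, then $X_t>z$ and $\log(u/t)\le G(\bar z)+O(\delta)<G(z)$. This also excludes $\mathcal B$.

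(ii) Choose $M$ large and then $x_0$ small, with $Mx_0\le z$. Note that $m\ge b/x_0$ is then large.

Suppose $\log(u/t)\ge G(z)+\varepsilon$. We have
$$G(f/m)-G(Mf/m)\le\log M\sup_{0<x\le Mx_0}\frac{x}{h(x)}\le\frac\varepsilon2.$$
Comparison with the urn from $(Mf,m)$ and part (i) give $\mathbb P_{f,m}(\mathcal B)\le Ce^{-aMf}$.

Suppose instead $\log(u/t)\le G(z)-\varepsilon$, so that $t\ge e^\varepsilon m$. Put $m'=\lceil e^{\varepsilon/4}m\rceil\le e^{\varepsilon/2}m$. Then $F_{m'}-f$ dominates a binomial variable of mean $(m'-m)r(f/m')$. This mean is at least $8Mf$ for small $x_0$, since $r(x)/x\to\infty$. By Chernoff's bound, $F_{m'}\ge Mf$ except with probability $e^{-Mf}$. Also $m'e^{G(Mf/m')}\le e^{\varepsilon/2}u$. Comparison with the urn from $(Mf,m')$ gives $\mathbb P_{f,m}(\mathcal B)\le e^{-Mf}+Ce^{-aMf}$.

In both cases $a$ and $C$ are independent of $M$. Since $f\ge b$, a large $M$ gives the bound $e^{-Af}$. ∎

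### B.2 Proof of Proposition 3

Put $N'=Ne^{G(z)}$. For $0<\varepsilon<(G(z/2)-G(z))/2$, define
$$m_-=\lfloor n(N'e^{-\varepsilon})\rfloor,\qquad m_+=\lceil n(N'e^{\varepsilon})\rceil.\tag{9}$$
For large $N$, (3) gives $m_+\le N$. By (7),
$$e^{-\varepsilon}I(N')-1\le\Lambda(m_-)\le\Lambda(m_+)\le e^\varepsilon I(N')+1.\tag{10}$$
Lemma 6(ii) gives, for large $N$,
$$\mathbb P_{b,m_+}(X_N<z)\ge\tfrac12,\qquad\mathbb P_{b,m_-}(X_N>z)\ge\tfrac12.\tag{11}$$
The first inequality and (8) yield $\mathbb P(X_N\le z)\ge e^{-(1+o(1))\Lambda(m_+)}$.

For the upper bound, write $\lambda=\Lambda(m_-)$, fix $\delta\in(0,1)$, and set $f=b+\delta\lambda$. The variable $F_{m_-}-b$ dominates a sum $S$ of independent Bernoulli variables with parameters $r(b/t)$. Its mean is $\lambda+O(1)$, so
$$\mathbb P(F_{m_-}<f)\le\delta^{-\delta\lambda}\,\mathbb E\delta^S\le C\exp\{-(1-\delta-\delta\log(1/\delta))\lambda\}.$$
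Since $f=o(m_-)$, comparison and Lemma 6(ii) with $A=1/\delta$ give
$$\mathbb P(F_{m_-}\ge f,\ X_N\le z)\le\mathbb P_{f,m_-}(X_N\le z)\le e^{-\lambda}.$$
Add these bounds and use (10). Letting $N\to\infty$ and then $\delta,\varepsilon\downarrow0$ completes the proof. ∎

### B.3 Behavior near Break-Even

**Lemma 7.** *There is $L\ge1$ such that the following hold for all large $t$.*

*(i) If $yt-f\le2$, then $\mathbb P_{f,t}(D_s\ge0)\le Ce^{-a\min\{s-t,\,t\}}$ for all $s\ge t$.*

*(ii) If $yt-f\le-L$, then $Q_\beta(f,t)\le-1/t$ for all $\beta\in(0,1)$.*

*Proof.* (i) By comparison, take $f=yt-2$. Choose $\theta\in(0,1)$ with $p=r(y/(1+2\theta))>y$. Up to count $(1+\theta)t$, every failure probability is at least $p$. Hoeffding's inequality gives the bound $Ce^{-a(s-t)}$ in that range. For larger $s$, apply Lemma 6(i) with $z=y$ and $u=(1+o(1))t$.

(ii) We first show that $V_\beta(f,t)\le C/t$ whenever $f\ge yt$. The stopping representation gives
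$$V_\beta(f,t)\le\sum_{s\ge t}\mathbb E_{f,t}\,g(X_s)_+ .$$
By (6), $g(X_s)_+\le\frac{s-t}{t}\mathbf 1\{D_s\ge0\}$. Part (i) thus bounds the sum over $s\le2t$ by $C/t$.

For $s>2t$, part (i) gives $\mathbb P_{f,t}(X_s\le y)\le Ce^{-at}$. Comparison and (8) also give
$$\mathbb P_{f,t}(X_s\le y)\le\mathbb P_{b,t}(X_s\le y)\le\frac{\mathbb P(X_s\le y)}{\mathbb P(F_t=b)}=e^{o(t)}\,\mathbb P(X_s\le y).$$
Take the geometric mean of these two bounds. The series $\sum_s\mathbb P(X_s\le y)^{1/2}$ converges by Proposition 3 and (7), so the sum over $s>2t$ is exponentially small in $t$.

If now $yt-f\le-L$, both successor states have nonpositive margin. Equations (1) and (6) give $Q_\beta(f,t)\le(C-cL)/t$. Choose $L$ large. ∎

The lower bound requires a path on which acceptance stays optimal and which is within a bounded margin of break-even at count $N$. Let $E_N$ be the event that $1<D_N<3$ and that, for every $t\le N$, either $F_t=b$ or $D_t>1$.

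**Lemma 8.** $\mathbb P(E_N)\ge e^{-(1+o(1))I(N)}$.

*Proof.* Fix a small $\varepsilon$ and use (9) with $z=y$, so that $N'=N$. Write $m=m_-$, $\mathbb P'=\mathbb P_{b,m}$ and $I=I(N)$. Requiring no failures from $m_-$ to $m_+$ and using (10)–(11), we obtain for large $N$
$$\mathbb P'(X_N\le y)\ge e^{-3\varepsilon I},\qquad\mathbb P'(X_N>y)\ge\tfrac12.\tag{12}$$

*Step 1: a point probability.* For $f\in b+\mathbb Z$, let $j_t(f)=r(f/t)\,\mathbb P'(F_t=f)$, with $j_t(f)=0$ for $f<b$. For $f\ge b$, the forward equation reads
$$j_{t+1}(f)=\frac{r(f/(t+1))}{r(f/t)}\Big[(1-r(f/t))\,j_t(f)+r(f/t)\,j_t(f-1)\Big].$$
The bracket is a convex combination, and the prefactor lies in $[t/(t+1),1]$. We claim that
$$j_t(f)\ge\frac mt\min\{j_t(f_1),j_t(f_2)\}\qquad\text{for }f_1\le f\le f_2.\tag{13}$$

This holds at $t=m$, where the law is a point mass. For the inductive step it suffices to consider $b\le f_1<f<f_2$. Choose $f_i'\in\{f_i-1,f_i\}$ with $j_t(f_i')\ge j_{t+1}(f_i)$. Both $f-1$ and $f$ lie in $[f_1',f_2']$. Applying (13) to each and inserting the result in the forward equation proves the claim at $t+1$.

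Let $k$ be the largest point of $b+\mathbb Z$ not exceeding $yN$. By (12), there are atoms $f_1\le k<f_2$ of $F_N$, each with mass at least $e^{-3\varepsilon I}/N$. Use (13) and $r(f_i/N)\ge b/N$. Powers of $N$ are $e^{o(I)}$, so
$$\mathbb P'(F_N=k)\ge e^{-4\varepsilon I}.$$

*Step 2: the first visit.* Let $\sigma$ be the first count $t\ge m$ with $D_t<2$. For large $N$ we have $D_m\ge2$, so $1<D_\sigma<2$. On $\{F_N=k\}$, we have $\sigma\le N$ and $D_N\ge0$. Hence some $s\in[m,N]$ satisfies
$$\mathbb P'(\sigma=s)\,\mathbb P'(D_N\ge0\mid\sigma=s)\ge e^{-5\varepsilon I}.$$
Each factor is at least $e^{-5\varepsilon I}$. Lemma 7(i) forces $\min\{N-s,s\}\le C\varepsilon I$ for large $N$, with $C$ independent of $\varepsilon$. Since $s\ge m$ and $I=O(\Lambda(m))=o(m)$, it follows that $N-s\le C\varepsilon I$.

*Step 3: the remaining labels.* From count $s$ onward, prescribe a success when $D_t<2$ and a failure otherwise. This keeps $D_t$ in $(1,3)$. There $r(X_t)=1-c+o(1)$, so each prescribed label has probability at least $p_0=\min\{c,1-c\}/2$. Therefore
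$$\mathbb P(E_N)\ge\mathbb P(F_m=b)\,e^{-5\varepsilon I}\,p_0^{\,C\varepsilon I}.$$
Use (8) and $\Lambda(m)\le I$, and let $\varepsilon\downarrow0$. ∎

### B.4 Proof of Theorem 1

**Upper bounds.** The policy that accepts while $V^{N,0}_\beta>0$ has depth $N$ and, by backward induction, guarantees $V^{N,0}_\beta$. This proves the middle inequality. Cutting off the optimal stopping rule at $N$ gives
$$V_\beta-V^{N,0}_\beta\le\beta^{N-\nu_0}\sum_{t\ge N}\mathbb P(X_t\le y).\tag{14}$$
For small $\varepsilon>0$ and large $N$, Proposition 3 bounds the sum by $e^{-(1-2\varepsilon)I(N)}\sum_te^{-\varepsilon I(t)}$. The last series converges by (7), and $\beta^{-\nu_0}\le\beta_0^{-\nu_0}$.

**Reduction to stopping times.** The robust value of a policy is at most its value against the adversary (2). Generate the urn in advance, independently of the policy's random seed. Let $k_t$ be the arrival index, starting from zero, of the acceptance made at count $t$. Set $k_t=\infty$ if there is none.

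The weights $\omega_t=\beta^{k_t-(t-\nu_0)}\in[0,1]$ are nonincreasing. For an independent uniform $\zeta$, put $\tau=\inf\{t:\omega_t<\zeta\}$. The policy's expected reward is then
$$J(\tau)=\mathbb E\sum_{\nu_0\le t<\tau}\beta^{t-\nu_0}g(X_t).$$
Condition on the seed and on $\zeta$. For a depth-$N$ policy, $\tau$ becomes a stopping time whose value is determined by the path up to count $N$. It suffices to bound the loss of every such $\tau$.

**Lower bound.** Telescoping (1) gives
$$V_\beta-J(\tau)=\mathbb E\Big[\sum_{\nu_0\le t<\tau}\beta^{t-\nu_0}(V_\beta-Q_\beta)(F_t,t)+\beta^{\tau-\nu_0}V_\beta(F_\tau,\tau)\Big].\tag{15}$$
Every term is nonnegative, and the last is zero if $\tau=\infty$.

Put $d=\lceil(L+3)/(1-y)\rceil$ and condition on a path in $E_N$, which fixes $\tau$. For large $N$, the next $d$ labels are all successes with probability at least $p_0^d$. The same holds for all failures.

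*Case $\tau>N+d$.* After $d$ failures, $D_{N+d}\le-L$. The policy accepts there, and Lemma 7(ii) gives $V_\beta-Q_\beta\ge1/(N+d)$.

*Case $\tau\le N+d$.* On the continuation with $d$ successes, either $F_\tau=b$ or $D_\tau>1$. If $F_\tau=b$, Lemma 5 gives $V_\beta(F_\tau,\tau)\ge V_{\beta_0}>0$. If $D_\tau>1$, (6) gives $V_\beta(F_\tau,\tau)\ge g(X_\tau)\ge c/(N+d)$.

Summing over the paths in $E_N$, (15) yields
$$\mathcal L_N(\beta)\ge a\beta^N\,\mathbb P(E_N)/N,$$
with $a$ independent of $\beta\ge\beta_0$. Lemma 8 and (7) complete the proof. ∎

### B.5 Proof of Theorem 2

Here $\beta$ is fixed. We use (4) and the finiteness of $T=G(0+)$, both verified directly in B.6.

**Upper bound.** Since $V_\beta^{N,\phi}\ge V_\beta^{N,0}$, Theorem 1 bounds the negative part of the error. For the positive part, fix $z\in(y,1)$ and choose $d\ge1$ with $\beta^d\|\phi\|_\infty<c(z-y)$.

Suppose $X_{N-d}>z$ and $N$ is large. All remaining rewards before count $N$ are then nonpositive, and the first is at most $-c(z-y)$. The optimal truncated rule therefore stops by count $N-d$. Its expected rewards before count $N$ total at most $V_\beta$, so
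$$V_\beta^{N,\phi}-V_\beta\le\beta^{N-\nu_0}\|\phi\|_\infty\,\mathbb P(X_{N-d}\le z).$$
Apply Proposition 3 and let $z\downarrow y$.

**Lower bound.** Let $S_N$ be the event that $V_\beta(F_t,t)>0$ for all $t<N$. As in B.4, $E_N\subseteq S_N$, so $\mathbb P(S_N)\ge e^{-(1+o(1))I(N)}$. By Lemma 7(ii), $D_N\ge-L-1$ on $S_N$. Using the untruncated optimal rule in the truncated problem gives, for $\phi\ge\widetilde V$,
$$V_\beta^{N,\phi}-V_\beta\ge\beta^{N-\nu_0}\,\mathbb E\big[\mathbf 1_{S_N}\Delta_N\big],\qquad\Delta_N=\widetilde V(X_N)-V_\beta(F_N,N).\tag{16}$$

*Step 1: the sign of $\Delta_N$.* Given $X_N=x$,
$$-\Delta_N\le\sum_{j\ge1}\beta^j\,\mathbb E\big[g(X_{N+j})_+-g(x)_+\big].$$
Since $X_{N+j}\ge xN/(N+j)$, (5) bounds each bracket above by $j/N$. Thus $\Delta_N\ge-C/N$ at every state.

By the implicit function theorem, $r$ is smooth near $[y/2,y]$. For fixed $j$, uniformly for $x$ in this interval,
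$$N\,\mathbb E[g(X_{N+j})-g(x)]=-j\,r'(x)h(x)+o(1),$$
and $r'h$ is bounded below there by a positive constant. If $D_N\ge d$, the positive parts can be dropped for $j\le d$. Now choose $d$ so large that $\sum_{j>d}j\beta^j<\frac\beta2\min_{[y/2,y]}r'h$. For large $N$ we obtain
$$\Delta_N\ge a/N\quad\text{when }X_N\ge y/2\text{ and }D_N\ge d.\tag{17}$$

*Step 2: $\mathbb P(S_{N+1})/\mathbb P(S_N)\to1$.* Let $m=\lfloor e^{-T}N/2\rfloor$. Couple the urns from $(f,m)$ and $(f,m+1)$ by using the same uniform at the $i$th step of each. The second never has more failures after the same number of steps. By Lemma 5, it has positive value whenever the first does. Inserting one success at count $m$ therefore gives
$$\mathbb P(S_{N+1})\ge\mathbb E\big[\mathbf 1_{S_N}(1-r(X_m))\big].$$

Fix $x_1\in(0,y)$. The urn from $(x_1m,m)$ has $u\le me^T\le N/2$. Apply Lemma 6(i) at the point $z>y$ with $G(z)=-\frac12\log2$. Since $S_N$ implies $X_N\le z$ for large $N$, comparison gives
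$$\mathbb P(S_N,\ X_m\ge x_1)\le Ce^{-aN}=o(\mathbb P(S_N)).$$
The lower limit of the ratio is thus at least $1-r(x_1)$. Let $x_1\downarrow0$.

*Step 3: the exceptional states.* On $S_N\cap\{D_N<d\}$, the margin is bounded. With probability bounded below, the next $d'=\lceil(d+L)/(1-y)\rceil$ labels are failures, and Lemma 7(ii) then forces stopping. By Step 2,
$$\mathbb P(S_N,\ D_N<d)\le C\big(\mathbb P(S_N)-\mathbb P(S_{N+d'+1})\big)=o(\mathbb P(S_N)).$$
Since $G(y/2)>0$, Proposition 3 and (4) also give $\mathbb P(X_N<y/2)=o(\mathbb P(S_N))$.

Combining these estimates with (17) and $\Delta_N\ge-C/N$ yields
$$\mathbb E[\mathbf 1_{S_N}\Delta_N]\ge(a-o(1))\,\mathbb P(S_N)/N.$$
Substitution in (16) completes the proof. ∎

### B.6 The KL Exponent and Its Consequences

**Proof of (4).** For small $x$, the number $r=r(x)$ solves
$$r\log\frac1x+(1-r)\log\frac1{1-x}-H(r)=\eta,$$
where $H\le\log2$ is the binary entropy. This forces $r(x)\to0$, and then $r(x)\sim\eta/\log(1/x)$. Hence $T=G(0+)<\infty$, $n(N)\sim e^{-T}N$, and $\Lambda(n)\sim\eta n/\log n$. Substituting in (3) gives (4). ∎

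**Proof of Corollary 4.** (i) The loss $\mathcal L_N(\beta)$ is nonincreasing in $N$. By Theorem 1, uniformly in $\beta\in[\beta_0,1)$,
$$-\log\mathcal L_N(\beta)=N\log(1/\beta)+(\kappa+o(1))N/\log N.$$
With $\ell=\log(1/\epsilon)$, the least admissible $N$ therefore lies between $a\ell$ and $C\ell\log\ell$. Thus $\log N\sim\log\ell$, and solving for $N$ gives the formula.

(ii) We have $V_\beta\le\sum_t\mathbb P(X_t\le y)$. For $\beta>\beta'$, use the optimal rule for $\beta$ at discount $\beta'$ to obtain
$$0\le V_\beta-V_{\beta'}\le(\beta-\beta')\sum_{j\ge1}j\,\mathbb P(X_{\nu_0+j}\le y).$$
Both series converge by Proposition 3 and (7). ∎

**The Wasserstein ball.** Here $r(x)=\min\{1,x+\eta\}$ and $G(0+)=y/\eta$. Take $m=\lfloor e^{-y/\eta}N/2\rfloor$ and $x_1=\min\{\eta/2,y\}$. Every failure probability is at least $\eta$, so Hoeffding's inequality gives $X_m\ge x_1$ except with probability $Ce^{-aN}$. Comparison and Lemma 6(i) then give $\mathbb P(X_N\le y)\le Ce^{-aN}$. Lemma 5 and (14) do not use $r(0)=0$, so $\mathcal L_N(\beta)\le Ce^{-aN}$ for every $\beta\in(0,1)$. ∎
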